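# Four Moments Suffice: Exactly Minimax Sparse PCA in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lu and Liu (2014) estimate a sparse principal subspace of a general covariance matrix in polynomial time. Their theorem assumes sub-Gaussian data, and its rate is optimal only when the rank and the relative eigengap are fixed. We remove both restrictions at essentially the same sample size. Assuming only bounded kurtosis, our polynomial-time estimator attains the optimal rate for every rank and every leading spectrum. One further stage attains the minimax risk up to a factor $1+o(1)$. This risk equals the risk of the Gaussian spiked model multiplied by a single fourth-moment parameter, which is one when the principal and residual components are independent. The proof has two main ingredients. The first is an approximate inverse Hessian that is learned from few samples although the Hessian has no sparsity. The second is a sequential test that reaches the Gaussian detection boundary in any dimension using only a covariance bound.

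## 1 Introduction

Suppose that $x_1,\dots,x_n$ are independent copies of a centered vector $X\in\mathbb R^d$ whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Sparse principal component analysis (PCA) seeks the span $\mathcal U^*$ of the $k$ leading eigenvectors when this span involves at most $s$ coordinates. The natural estimator solves a nonconvex problem. Wang, Lu and Liu (2014, Theorem 4.1) gave a polynomial-time alternative that needs no spiked structure. Write $g=\lambda_k-\lambda_{k+1}$, and let $D$ be the Frobenius distance between projectors. For sub-Gaussian $X$, their estimator satisfies

$$D(\mathcal U^*,\widehat{\mathcal U})^2\le Ck\Big(\frac{\lambda_k}{g}\Big)^4\cdot\frac{\lambda_1\lambda_{k+1}}{g^2}\cdot\frac{s(k+\log d)}{n}\tag{1.1}$$

with high probability, provided $n\ge CR_0^{-2}(\lambda_1/g)^2s^2\log d$. Here $R_0<1$ is the radius of a basin of attraction.

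Light tails are essential to methods built on the sample covariance. With only four moments, one of the $nd$ data entries can have size $(nd)^{1/4}$, which adds $\sqrt{d/n}$ to a sample variance. The closest related results are as follows.

- Vu and Lei (2013) obtain minimax rates for general sub-Gaussian models with an intractable estimator. Cai, Ma and Wu (2013) attain optimal rates efficiently in the Gaussian spiked model. These results hold up to constant factors.
- Gao and Ma (2023) refine a convex relaxation by thresholded gradient descent. Janková and van de Geer (2021) estimate one eigenvector at the optimal rate, and debias it when the inverse Hessian is sparse. Kumar, Sarkar, Tian and Zhang (2026) find one leading vector without semidefinite programming. All three assume light tails.
- Han and Liu (2018) allow heavy tails under elliptical symmetry. Without symmetry, one can insert an entrywise robust covariance estimate (Avella-Medina et al., 2018) into the relaxation of Vu et al. (2013). The resulting bound has the slower order $s^2\log d/n$. Iakovidis and Pensia (2026) give fast certification algorithms for sparse PCA and apply them to robust sparse mean estimation.

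We are not aware of an earlier polynomial-time estimator that attains even the optimal rate for general covariances under a fourth-moment assumption. Put $\sigma_i^2=\lambda_i\lambda_{k+1}/(\lambda_i-\lambda_{k+1})^2$. This paper makes three contributions.

- **Optimal rate under bounded kurtosis.** Suppose $n\ge C(\lambda_1/g)^2s^2\log d$ and $\lambda_1/\lambda_{k+1}\le2^s$. With high probability we obtain
$$D(\mathcal U^*,\widehat{\mathcal U})^2\le C\,\frac{s-k}{n}\Big(\sum_{i=1}^k\sigma_i^2+\sigma_k^2\log d\Big).\tag{1.2}$$
Up to a constant, this is smaller than (1.1) by a factor of at least $k(\lambda_k/g)^4\lambda_1/\lambda_k$.
- **Exact constant under four moments.** In the regime of Corollary 4.4, a polynomial-time estimator has risk at most
$$(2+o(1))\,\kappa\,\frac{s-k}{n}\max\Big\{\sum_{i=1}^k\sigma_i^2,\ \Psi\Big\}.\tag{1.3}$$
Here $\kappa$ is a mixed fourth moment and $\Psi$ is an explicit Chernoff bound.
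- **A matching lower bound.** No estimator improves on (1.3), whatever its running time. For $\kappa=1$ this holds even if the data are known to be Gaussian with spiked covariance.

Section 2 collects background, and §3 describes the procedure and the origin of its ingredients. We state the results in §4 and prove the upper bounds in §5. Section 6 discusses limitations. The appendices prove the lemmas and the lower bound.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $Y$, $\|Y\|_{\max}$ and $\|Y\|_{1,1}$ are the maximum and the sum of the absolute entries. Its rows and columns are $Y_{j*}$ and $Y_{*i}$. For symmetric $Y$, $Y_+$ is its projection onto the positive semidefinite cone. Running time counts real arithmetic operations, with singular value decompositions and scalar root finding as primitives.

## 2 Background

Throughout, $1\le k<s<d$ and $m=s-k$. The projector onto $\mathcal U^*$ is $\Pi$.

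**Subspace Distance:** Let $D(\mathcal U^*,\widehat{\mathcal U})=\|\Pi-\widehat\Pi\|_F$. Suppose $F\in\mathbb R^{d\times k}$ spans $\mathcal U^*$ with $F^TF\succeq I$, and the $k$-dimensional space $\widehat{\mathcal U}$ contains the columns of $\widehat F$. Then

$$D(\mathcal U^*,\widehat{\mathcal U})^2=2\|(I-\widehat\Pi)\Pi\|_F^2\le2\|(I-\widehat\Pi)F\|_F^2\le2\|\widehat F-F\|_F^2.\tag{2.1}$$

It therefore suffices to estimate such an $F$.

**Subspace Sparsity:** Fix a set $\mathcal S$ of exactly $s$ indices that contains the nonzero rows of $\Pi$. Let $\mathsf{Truncate}(Y)$ keep the $s$ rows of largest norm, indexed by $\mathcal I$, and set the others to zero. It is a best $s$-row approximation of $Y_{\mathcal I\cup\mathcal S,*}$. Hence, for $F$ supported on $\mathcal S$,

$$\|\mathsf{Truncate}(Y)-F\|_F\le2\|(Y-F)_{\mathcal I\cup\mathcal S,*}\|_F.\tag{2.2}$$

**Mean Estimation:** We use the following result as a subroutine.

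**Lemma 2.1** (Hopkins, 2020). There are an absolute constant $C$ and a polynomial-time algorithm $\mathsf{Mean}$ with the following property. Given $t\ge1$ and $N\ge Ct$ i.i.d. vectors with unknown mean $\mu$ and covariance $\Gamma$, its output satisfies $\|\widehat\mu-\mu\|^2\le C(\operatorname{tr}\Gamma+t\|\Gamma\|)/N$ with probability at least $1-e^{-t}$.

**The Detection Boundary:** Let $\phi(x)=-x-\frac12\log(1-2x)$. For $A=\operatorname{diag}(a_1,\dots,a_k)\succ0$, $a=\|A\|$ and $L>0$, define

$$\Psi(A;L)=\min_{0<\theta<1/(2a)}\frac{L+\sum_i\phi(\theta a_i)}{\theta}.$$

This is the Chernoff bound at level $e^{-L}$ for $\|\xi\|^2-\operatorname{tr}A$, where $\xi\sim N(0,A)$. It is homogeneous of degree one in $A$ and nondecreasing in each $a_i$. Moreover,

$$2aL\le\Psi(A;L)\le2aL+2\sqrt{aL\operatorname{tr}A}.\tag{2.3}$$

For the upper bound, use $\phi(x)\le x^2/(1-2x)$ and take $1/\theta=2a+(\sum_ia_i^2/L)^{1/2}$.

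## 3 "Relax, Invert, Tighten, Bet" for Sparse PCA

The procedure receives $k$, $s$, a confidence level $\delta\in(0,1)$, and the moment bounds $K,\kappa$ of §4. It also receives positive numbers $\tau,\bar\lambda$ with $\lambda_{k+1}\le\tau<\lambda_k$ and $\lambda_1\le\bar\lambda$. Its tuning constants satisfy $0<\varepsilon\ll\alpha\le1/8$. Set

$$T=\lceil\log_2(s\bar\lambda/\tau)\rceil,\qquad\ell=\log(dT/\delta).$$

Every call to $\mathsf{Mean}$ uses $t=4\ell$. We split the data into disjoint batches:

- three batches of size $n_0=\lfloor\alpha n\rfloor$;
- batches of sizes $n_t=\lfloor(\alpha n/3)(1/T+2^{t-T})\rfloor$ for $t=1,\dots,T$;
- a last batch with the remaining $N\ge(1-4\alpha)n$ points.

### 3.1 "Relax" Stage

Apply $\mathsf{Mean}$ to each entry of $xx^T$ on the first batch, obtaining a symmetric matrix $\widehat\Sigma$. Let $\rho=C_0\bar\lambda\sqrt{K\ell/n_0}$ for a large absolute constant $C_0$. Find a symmetric $\widetilde\Sigma$ such that, with $H=(\widetilde\Sigma-\tau I)_+$,

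$$\|\widetilde\Sigma-\widehat\Sigma\|_{\max}\le\rho,\qquad\langle H,\widetilde\Sigma-\widehat\Sigma\rangle+\rho\|H\|_{1,1}\le\rho^2s^2.\tag{3.1}$$

The second expression is the Frank–Wolfe gap for minimizing the 1-smooth convex function $\frac12\|(\widetilde\Sigma-\tau I)_+\|_F^2$ over a box of diameter at most $2\rho d$. Some iterate among the first $t$ has gap $O(\rho^2d^2/t)$ (Jaggi, 2013, Theorem 2), so $O(d^2)$ iterations suffice. Early stopping of a convex relaxation follows Wang, Lu and Liu (2014). The program is dual to a penalized projection of the kind used by Xue, Ma and Zou (2012).

Let $V\in\mathbb R^{d\times k}$ contain the leading orthonormal eigenvectors of $\widetilde\Sigma$, with eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_k$. Put $Q=I-VV^T$. If some $\widehat\lambda_i\notin(\tau,2\bar\lambda]$, stop and return any subspace.

### 3.2 "Invert" Stage

Round $\widehat\lambda_i-\tau$ down to an integer power $\widehat g_i$ of $1+\varepsilon^2$. We want to invert the unknown matrix

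$$J_i=(\tau+\widehat g_i)Q-Q\Sigma Q$$

on the range of $Q$. For each distinct value $\widehat g$ among the $\widehat g_i$, set

$$g'=(1-\varepsilon^2)\widehat g,\qquad\gamma=\frac1{\varepsilon^2g'n_0},\qquad b=\bar\lambda\sqrt{\frac{n_0}\ell},\qquad\Phi(Y)=\sum_{j,j'}\cosh\frac{Y_{jj'}}{2\gamma b}.$$

Let $\operatorname{clip}_b$ project each entry onto $[-b,b]$.

**Algorithm 1** (run on the second batch). Start from $Y_0=R_0=Q$. For $t=1,\dots,n_0$:

1. Set $Y_t=Y_{t-1}-\gamma(\tau+\widehat g)R_{t-1}+\gamma\operatorname{clip}_b(Qx_tx_t^TR_{t-1})$.
2. Let $R_t$ minimize $\Phi(Y_t-R)$, within a factor $1+1/n_0$, over $\{R:R=QRQ,\ \|R\|\le(1-\gamma g')^t\}$.

Output $M_i=\gamma\sum_{t=0}^{n_0-1}R_t$ for every $i$ with $\widehat g_i=\widehat g$.

The function $\log\Phi$ is convex and $n$-Lipschitz, so projected subgradient descent performs step 2 in polynomial time.

The discarded part $Y_t-R_t$ is carried forward, as in error feedback (Stich, Cordonnier and Jaggi, 2018), and is controlled by the potential of Spencer (1977). As a result, the sampling errors of different steps accumulate like a martingale. Javanmard and Montanari (2014) use approximate inverses without sparsity in linear regression, where one can condition on the design. Here the approximation must hold for the population matrix.

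### 3.3 "Tighten" Stage

Given an estimate $\widehat F$, put $\widetilde F=V+Q\widehat F$. The *score at $\widehat F$* of an observation $x$ is the $d\times k$ matrix $z(x)$ with columns

$$z(x)_{*i}=\widetilde F_{*i}+M_i^T(I-\widetilde FV^T)xx^T\widetilde F_{*i}.\tag{3.2}$$

Its expectation is an approximate Newton step for the eigenvalue equation. Start from $F^{(0)}=\mathsf{Truncate}(V)$. For $t=1,\dots,T$, compute the scores at $F^{(t-1)}$ on the batch of size $n_t$. Apply $\mathsf{Mean}$ to each row, and apply $\mathsf{Truncate}$ to the resulting matrix. This gives $F^{(t)}$.

### 3.4 "Bet" Stage

This stage is needed only for the exact constant. Given a level $L$, define

$$a_i=\frac{(1+\alpha)\kappa\,\widehat\lambda_i\tau}{N(\widehat\lambda_i-\tau)^2},\qquad A=\operatorname{diag}(a_i),\qquad a=\|A\|,\qquad r^2=\max\{\operatorname{tr}A,\Psi(A;L)\}.$$

Let $\theta=(1-\alpha)\theta_0$, where $\theta_0$ attains $\Psi(A;L)$. Put

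$$c_i(u)=\frac{2\theta}{1-2\theta a_i(1-u)},\qquad\psi(x)=\log(1+x+x^2/3).$$

**Algorithm 2** ($\mathsf{Bet}$, with input $z_1,\dots,z_N\in\mathbb R^k$).

1. Set $z_t'=z_t\min\{1,\varepsilon Nr/\|z_t\|\}$.
2. With $u_t=(t-1)/N$, set $y_t=\operatorname{diag}(c_i(u_t))\,N^{-1}\sum_{t'<t}z'_{t'}$.
3. Compute
$$W=\sum_{t=1}^N\Big[\psi\Big(\frac{\langle y_t,z_t'\rangle}N\Big)-\frac{y_t^TAy_t}{3N}-\frac{2\varepsilon\|y_t\|^2}{\theta N}\Big].$$
4. If $W\le L+5\varepsilon\theta r^2$, return $0$. Otherwise return the average of the $z_t'$, projected onto the ball of radius $2r/\alpha$ about $0$.

The final estimate $F^{\rm bet}$ uses the scores at $F^{(T)}$. For each row $j$, let $\widetilde\mu_j$ be the output of $\mathsf{Mean}$ on the third batch. If $\|\widetilde\mu_j\|>r/\alpha$, let $F^{\rm bet}_{j*}$ be the ordinary average of row $j$ over the last batch. Otherwise let it be the output of $\mathsf{Bet}$ on row $j$ over the last batch.

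Logarithmic influence functions come from Catoni (2012), and predictable bets are standard in sequential testing (see Wang and Ramdas, 2023). The inequality $\psi(x)\ge x-x^2/6$ appears in Delyon (2009). It lets us pay one third of the variance under the null and one sixth under the alternative. The total is the one half of the Gaussian log-likelihood.

## 4 Theoretical Results

Let $X=\Sigma^{1/2}Z$ with $\mathbb EZ=0$ and $\mathbb EZZ^T=I$. Assume that $\Pi$ has at most $s$ nonzero rows and that $\tau,\bar\lambda$ are as in §3. For $K,\kappa\ge1$, consider the conditions

$$\mathbb E\langle u,Z\rangle^4\le K\|u\|^4\quad\text{for all }u,\tag{M1}$$

$$\mathbb E(Z^TGZ)^2\le\kappa\|G\|_F^2\quad\text{for all }G=(I-\Pi)G\Pi.\tag{M2}$$

Condition (M2) determines the constant in the risk. It holds with $\kappa=1$ when $\Pi Z$ and $(I-\Pi)Z$ are independent. It follows from (M1) with $\kappa=Kk$, by a singular value decomposition of $G$.

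The class of Wang, Lu and Liu, in which $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/2}$, satisfies both conditions with $K=3$ and $\kappa=2$. Indeed, expanding $\mathbb E\cosh\langle u,Z\rangle$ at zero gives $K=3$. Averaging (M1) over $u\sim N(0,P)$ then gives $\operatorname{Var}(Z^TPZ)\le2\|P\|_F^2$ for $P\succeq0$. Apply this to the positive and negative parts of $(G+G^T)/2$, whose squared Frobenius norms sum to $\|G\|_F^2/2$.

**Notation:** From now on, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $g_i=\lambda_i-\tau$, $g=g_k$, and

$$\sigma_i^2=\frac{\lambda_i\tau}{g_i^2},\qquad v=\sum_{i=1}^k\sigma_i^2,\qquad n_{\min}=\Big(\frac{\bar\lambda}g\Big)^2(s^2+kT)\,\ell,$$

$$\mathcal R(L)=\frac{2\kappa m}n\max\big\{v,\ \Psi(\operatorname{diag}(\sigma_i^2);L)\big\},\qquad L^*=\log\frac{d-k}{s-k}.$$

Since $\sigma_i$ decreases in $\lambda_i$, the largest is $\sigma_k$. If $\bar\lambda/\tau\le2^s$, then $\ell\asymp\log(d/\delta)$ and $n_{\min}\asymp(\bar\lambda/g)^2s^2\log(d/\delta)$.

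### 4.1 Main Result

**Theorem 4.1.** Assume (M1). There are $C$ and $\varepsilon$, depending only on $K$, such that the following holds with $\alpha=1/8$. If $n\ge Cn_{\min}$, then with probability at least $1-\delta$ the span $\widehat{\mathcal U}$ of $F^{(T)}$ satisfies

$$D(\mathcal U^*,\widehat{\mathcal U})^2\le C\,\frac{(s-k)(v+\sigma_k^2\ell)}n.$$

Taking $\tau=\lambda_{k+1}$, $\bar\lambda=\lambda_1$ and $\delta=1/d$ gives (1.2).

**Theorem 4.2.** Assume (M1) and (M2), and let $\eta\in(0,1)$. There are $C,\alpha,\varepsilon$, depending only on $\eta,K,\kappa$, such that the following holds. Let $\delta\le1/C$, $n\ge Cn_{\min}$ and $L=\max\{L^*,\eta\ell\}$. Let $\widehat{\mathcal U}$ be a $k$-dimensional space containing the columns of $F^{\rm bet}$. There is an event $\mathcal E$ of probability at least $1-\delta$ with

$$\mathbb E\big[D(\mathcal U^*,\widehat{\mathcal U})^2\,\big|\,\mathcal E\big]\le(1+\eta)\,\mathcal R(L).$$

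In particular, the risk is at most $(1+\eta)\mathcal R(L)+2k\delta$.

*Proof.* See §5.1 and §5.2. □

Both estimators run in time polynomial in $n$ and $d$, with an absolute exponent.

**Minimax-Optimality:** Fix $\kappa\ge1$ and $K\ge3\kappa$. Take numbers $\bar\lambda/2\ge\lambda_1\ge\dots\ge\lambda_k>\tau$. Let $\mathcal P$ consist of the distributions above that satisfy (M1), (M2) and $\lambda_i(\Sigma)\ge\lambda_i$ for $i\le k$. Compute $\sigma_i$, $\mathcal R$ and $n_{\min}$ from these numbers. All parameters except $K$ and $\kappa$ may vary with $n$.

**Theorem 4.3.** If $L^*\to\infty$, $k/n\to0$ and $s\sigma_k^2(k+L^*)/n\to0$, then

$$\inf_{\widehat{\mathcal U}}\sup_{\mathcal P}\mathbb E\,D(\mathcal U^*,\widehat{\mathcal U})^2\ge(1-o(1))\,\mathcal R(L^*).$$

For $\kappa=1$, the supremum may be restricted to Gaussian distributions with spiked covariance.

*Proof.* See Appendix E. □

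**Corollary 4.4.** Fix $c>1$. Suppose that $d\to\infty$, $s\le d^{1-1/c}$, $\max\{n,\bar\lambda/\tau\}\le d^c$ and $n/n_{\min}\to\infty$. Then the minimax risk over $\mathcal P$ is $(1+o(1))\mathcal R(L^*)$, and it is attained in polynomial time.

*Proof.* Take $\delta=d^{-2c-2}$, including in $n_{\min}$. Then $\ell\asymp L^*\asymp\log d$, so $L=L^*$ for small $\eta$. Since $\sigma_k^2\ge\tau/\bar\lambda$, (2.3) gives $k\delta=o(\mathcal R(L^*))$. Increasing the leading eigenvalues can only decrease $\mathcal R$ and $n_{\min}$. Thus Theorem 4.2, with $\eta\to0$ slowly, gives the upper bound uniformly over $\mathcal P$. The hypotheses of Theorem 4.3 hold because $\sigma_k\le\bar\lambda/g$. □

For fixed $k$, (2.3) shows that this risk is $(4+o(1))\kappa\sigma_k^2(s-k)L^*/n$.

### 4.2 Analysis of the Stages

From now on $C$ depends only on $K$ and $\kappa$. A constant $C_\alpha$ may also depend on $\eta$ and $\alpha$, and $C_\varepsilon$ may further depend on $\varepsilon$. We choose $\alpha\le\eta/C$ first, then $\varepsilon$, and then the constant in the theorem. Thus

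$$\omega=(n_{\min}/n)^{1/2}$$

is as small as we need in terms of $\varepsilon$. In Theorem 4.2, $L$ is also as large as we need. For Theorem 4.1, take $\alpha=1/8$ and ignore $\eta$ and $\kappa$.

Put $w_j=\|Qe_j\|^2\le1$ and $\nu=\rho s/g\le C_\alpha\omega$.

**Lemma 4.5** ("Relax"). With probability at least $1-d^2e^{-4\ell}$, there is a basis $F=V+B$ of $\mathcal U^*$, with $V^TB=0$ and $\Sigma F=F\Theta$, such that:

(a) $\|B\|_F\le C\nu$, $\ \max_i|\widehat\lambda_i-\lambda_i|\le C\nu g$, $\ \|\Theta-\Lambda\|\le C\nu g$, and $F^T\Sigma F\preceq(1+C\nu)\Lambda$.

(b) $\|Q\Sigma Q\|\le\tau+C\nu g$, and $\|V^T\Sigma Qy\|\le C\nu g\|y\|$ for every $2s$-sparse $y$.

(c) $\sum_{j\in\mathcal S}w_j\le m+C\nu^2$.

**Lemma 4.6** ("Invert"). Condition on the event of Lemma 4.5. With probability at least $1-2ke^{-4\ell}$, for every $i$ we have $M_i=QM_iQ$, $\|M_i\|\le(1+C\varepsilon^2)/g_i$, and

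$$Q-J_iM_i=R^{(i)}+E^{(i)},\qquad\|R^{(i)}\|\le\varepsilon^2,\qquad\|E^{(i)}\|_{\max}\le C_\varepsilon\omega/s.$$

**Lemma 4.7** (Scores). Condition on both events. Fix $\widehat F$ with at most $s$ nonzero rows such that $\Delta=\widehat F-F$ satisfies $\|\Delta\|_F\le\varepsilon$. Then the score at $\widehat F$ has mean $F+\Omega'+\Omega''$, where

$$\|\Omega'\|_F\le C\varepsilon^2\|\Delta\|_F,\qquad\max_j\|\Omega''_{j*}\|\le\varepsilon^2\|\Delta\|_F/\sqrt s.$$

Its $j$th row has covariance at most $\Gamma_j^\circ+\Gamma_j'$. These two matrices are positive semidefinite, and

$$\operatorname{tr}\Gamma_j^\circ\le Cw_jv,\qquad\|\Gamma_j^\circ\|\le C_\varepsilon w_j\sigma_k^2,\qquad\sum_{j=1}^d\operatorname{tr}\Gamma_j'\le C_\varepsilon k(\bar\lambda/g)^2\|\Delta\|_F^2.$$

Under (M2), also $\Gamma_j^\circ\preceq(1+C\varepsilon)\kappa w_j\operatorname{diag}(\sigma_i^2)$.

**Lemma 4.8** ("Bet"). Let $L\ge C_\varepsilon$ and $N\ge C_\varepsilon(k+L)$. Let $z_1,\dots,z_N$ be i.i.d. with mean $\mu$ and covariance at most $NA+\Gamma'$, where $\Gamma'\succeq0$ and $\operatorname{tr}\Gamma'\le\varepsilon Na$. The output $\widehat\mu$ of $\mathsf{Bet}$ satisfies:

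(a) If $\|\mu\|\le2\varepsilon r$, then $\mathbb P(\widehat\mu\ne0)\le e^{-(1+\varepsilon)L}$.

(b) If $\|\mu\|\le2r/\alpha$, then $\mathbb E\|\widehat\mu-\mu\|^2\le(1+3\alpha)r^2$.

The four lemmas are proved in Appendices A–D.

## 5 Proof of Main Results

Let $\mathcal E$ be the event that the conclusions of Lemmas 4.5 and 4.6 hold and every call to $\mathsf{Mean}$ meets its bound. Each batch is independent of the quantities computed before it. Hence

$$\mathbb P(\mathcal E^c)\le(d^2+2k+dT+d)e^{-4\ell}\le\delta.$$

The event $\mathcal E$ does not involve the last batch. Since $F^TF=I+B^TB$, inequality (2.1) applies.

### 5.1 Proof of Theorem 4.1

Work on $\mathcal E$. Write $h_t=\|F^{(t)}-F\|_F$ and $\zeta=C_\varepsilon(v+\sigma_k^2\ell)$. By (2.2), $h_0\le2\|B\|_F\le C\nu\le\varepsilon$.

Suppose $h_{t-1}\le\varepsilon$, and let $\mathcal I$ be the set of rows kept in round $t$. Lemmas 2.1 and 4.7, together with (2.2), give

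$$h_t^2\le\frac{C\zeta}{n_t}\sum_{j\in\mathcal I\cup\mathcal S}w_j+\Big(C\varepsilon^4+\frac{C_\varepsilon k\ell(\bar\lambda/g)^2}{n_t}\Big)h_{t-1}^2.\tag{5.1}$$

Since $n_t\ge\alpha n/(4T)$, the factor in parentheses is at most $C\varepsilon^4+C_\varepsilon\omega^2\le1/4$.

We first check that the induction continues. We have $\sigma_k^2\le(\bar\lambda/g)^2\tau/\bar\lambda$ and $T\tau/\bar\lambda\le C\log(2s)$. Bounding the sum in (5.1) by $2s$ shows that its first term is at most

$$C_\varepsilon(\bar\lambda/g)^2s(k+\ell)\log(2s)/n\le C_\varepsilon\omega^2.$$

Thus $h_t\le\varepsilon$.

Next we sharpen the bound on the sum. The singular values of $F_{\mathcal S,*}$ are at least one, so $F^{(t)}_{\mathcal S,*}$ has rank $k$. Therefore $|\mathcal I\cap\mathcal S|\ge k$ and $|\mathcal I\setminus\mathcal S|\le m$. By Lemma 4.5(c), the sum in (5.1) is at most $3m$.

Now iterate (5.1). We have $\sum_t4^{t-T}/n_t\le C/(\alpha n)$. We also have $4^{-T}h_0^2\le C\tau^2\ell/(g^2\alpha n)\le C\sigma_k^2\ell/(\alpha n)$. Hence

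$$h_T^2\le\frac{Cm\zeta}{\alpha n}.\tag{5.2}$$

The theorem follows from (2.1). □

### 5.2 Proof of Theorem 4.2

Fix all batches except the last, and assume that $\mathcal E$ holds. Under (M2), the last assertion of Lemma 4.7 allows $\zeta=C(v+\sigma_k^2\ell)$ in (5.2), with a constant independent of $\varepsilon$. Monotonicity and homogeneity of $\Psi$ give

$$\mathcal R(L)\le2mr^2\le(1+C\alpha)\mathcal R(L).\tag{5.3}$$

By (2.3) and $\eta\ell\le L\le\ell$,

$$a\ell\le r^2/\eta,\qquad r^2\le Ca(k+\ell)\le C\omega^2,\qquad h_T^2\le C_\alpha mr^2.$$

Apply Lemma 4.7 at $F^{(T)}$. Let $\mu_j$ be the mean of row $j$ of the score, and put $\chi_j=\operatorname{tr}\Gamma_j'/N$. The covariance of that row is at most $Nw_jA+\Gamma_j'$. Since $k(\bar\lambda/g)^2/n\le\omega^2/(s\ell)$,

$$\sum_j\chi_j\le\frac{C_\varepsilon\omega^2mr^2}{s\ell}\le C_\varepsilon\omega^2ma,\qquad\|\Omega'\|_F^2\le C_\alpha\varepsilon^4mr^2,\qquad\max_j\|\Omega''_{j*}\|\le\varepsilon r.\tag{5.4}$$

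Lemma 2.1 gives

$$\|\widetilde\mu_j-\mu_j\|^2\le(C/\alpha)(r^2/\eta+\ell\chi_j).\tag{5.5}$$

Call row $j$ *good* if $\chi_j\le\varepsilon a$ and $\|\Omega'_{j*}\|\le\varepsilon r$. A good row meets the covariance hypothesis of Lemma 4.8. It also satisfies $\|\mu_j-F_{j*}\|\le2\varepsilon r$ and, since $\alpha\le\eta/C$, $\|\widetilde\mu_j-\mu_j\|\le r/(2\alpha)$.

Any row estimated by the ordinary average has risk at most

$$\|\mu_j-F_{j*}\|^2+w_jr^2+\chi_j.\tag{5.6}$$

We bound the total risk over three groups of rows.

- **Rows that are not good.** By (5.4), there are at most $C_\alpha\varepsilon^2m$ of them. If such a row is sent to $\mathsf{Bet}$, its estimate has norm at most $2r/\alpha$, and $\|\widetilde\mu_j\|\le r/\alpha$. By (5.5) and (5.6), its risk in either branch is at most $C_\alpha(r^2+\ell\chi_j+\|\Omega'_{j*}\|^2)$. The total is at most $C_\alpha\varepsilon^2mr^2\le\alpha mr^2$.

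- **Good rows outside $\mathcal S$.** These have $\|\mu_j\|\le2\varepsilon r$, so they are sent to $\mathsf{Bet}$. There are at most $d-k\le me^L$ of them. By Lemma 4.8(a), they contribute at most $4\alpha^{-2}mr^2e^{-\varepsilon L}\le\alpha mr^2$.

- **Good rows in $\mathcal S$.** Suppose such a row is sent to $\mathsf{Bet}$. Then $\|\mu_j\|$ and $\|F_{j*}\|$ are at most $2r/\alpha$. Hence $\|V_{j*}\|\le2r/\alpha+\|B\|_F\le C_\alpha\omega$, and $w_j=1-\|V_{j*}\|^2\ge1-\alpha$. Lemma 4.8(b) bounds its risk by $(1+C\alpha)w_jr^2$. For the other rows we use (5.6), noting that $\sum_{j\in\mathcal S}\|\mu_j-F_{j*}\|^2\le C\varepsilon^4h_T^2$. By Lemma 4.5(c) and (5.4), the total is at most $(1+C\alpha)mr^2$.

Thus $\mathbb E\|F^{\rm bet}-F\|_F^2\le(1+C\alpha)mr^2$. Combining this with (2.1) and (5.3) proves the conditional bound. The risk bound follows because $D^2\le2k$. □

## 6 Discussion

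**Scope:** The procedure needs $s$ and a number $\tau$ inside the eigengap, and its bounds are tightest when $\tau=\lambda_{k+1}$. It adapts to $\lambda_1,\dots,\lambda_k$. The term $kT$ in $n_{\min}$ has no counterpart in Wang, Lu and Liu (2014), but it matters only if $\bar\lambda/\tau>2^s$. The exact constant concerns expected loss and is established in the regime of Corollary 4.4. We have not optimized the running time, and we do not treat dependent observations.

**Relationship with Computational Lower Bounds:** Planted clique reductions indicate that the exponent of $s$ in $n_{\min}$ cannot be lowered in general by polynomial-time methods (Berthet and Rigollet, 2013; Wang, Berthet and Samworth, 2016). Our results describe the risk above that sample size.

## 7 Conclusion

Bounded kurtosis is enough for rate-optimal sparse PCA in polynomial time. In the regime of Corollary 4.4, the tails affect the minimax risk only through $\kappa$. Neither a general covariance structure nor the restriction to polynomial time changes its leading constant.

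## A Proof for the "Relax" Stage

*Proof of Lemma 4.5.* By (M1) and the Cauchy–Schwarz inequality,

$$\mathbb E(u^TX)^2(u'^TX)^2\le K(u^T\Sigma u)(u'^T\Sigma u').\tag{A.1}$$

Lemma 2.1 therefore gives $\|\widehat\Sigma-\Sigma\|_{\max}\le\rho/2$ with the stated probability.

The matrix $H^*=(\Sigma-\tau I)_+=\Pi(\Sigma-\tau I)\Pi$ has rank $k$ and is supported on $\mathcal S\times\mathcal S$. Split $E=H-H^*$ into its part $E_{\rm on}$ on that set and the remainder $E_{\rm off}$. Projection onto a convex set is firmly nonexpansive, so (3.1) yields

$$\begin{aligned}\|E\|_F^2\le\langle\widetilde\Sigma-\Sigma,E\rangle&\le\tfrac\rho2\|E\|_{1,1}+\rho^2s^2-\rho\|H\|_{1,1}+\rho\|H^*\|_{1,1}\\&\le\tfrac{3\rho}2\|E_{\rm on}\|_{1,1}-\tfrac\rho2\|E_{\rm off}\|_{1,1}+\rho^2s^2.\end{aligned}$$

Since $\|E_{\rm on}\|_{1,1}\le s\|E\|_F$, it follows that $\|E\|_F\le2\nu g$ and $\|E_{\rm off}\|_{1,1}\le8\nu gs$. Weyl's inequality for $H$ and $H^*$ gives $|\widehat\lambda_i-\lambda_i|\le2\nu g$.

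The matrix $QH$ is the residual of a best rank-$k$ approximation of $H$, so $\|QH\|_F\le\|E\|_F$. Thus $\|QH^*\|_F\le4\nu g$ and $\|Q\Pi\|_F\le4\nu$. The first claim in (b) follows from $\Sigma\preceq\tau I+H^*$.

For an orthonormal basis $U$ of $\mathcal U^*$, define $F=U(V^TU)^{-1}$ and $B=QF$. Then $F=V+B$, $\|B\|_F\le C\nu$ and $\Theta=V^T\Sigma F$. Claim (c) holds because

$$\sum_{j\in\mathcal S}w_j=m+\|V_{\mathcal S^c,*}\|_F^2\le m+\|B\|_F^2.$$

A unit vector $x$ in the span of $V$ satisfies $(g/2)xx^T\preceq H$. Evaluating both sides at the sign vector of $x_{\mathcal S^c}$ gives $\|x_{\mathcal S^c}\|_1^2\le16\nu s$. Hence $\|x\|_1\le2\sqrt s$, and so $\|Qy\|_1\le4\sqrt s\|y\|$ for $2s$-sparse $y$.

Since $V^T\widetilde\Sigma=\operatorname{diag}(\widehat\lambda_i)V^T$, we have

$$V^T\Sigma Q=V^T(\Sigma-\widetilde\Sigma)Q,\qquad\Theta-\operatorname{diag}(\widehat\lambda_i)=V^T(\Sigma-\widetilde\Sigma)F.$$

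Combine these identities with the $\ell_1$ bounds, the sparsity of $F$, and $\|\Sigma-\widetilde\Sigma\|_{\max}\le3\rho/2$. This proves the second claim in (b) and the bound on $\Theta-\Lambda$.

Finally, $F^T\Sigma F=\Theta+B^TB\Theta$, and $B\Theta=Q\Sigma F=\tau B+QH^*F$ has norm at most $C\nu\lambda_k$. Thus $\|F^T\Sigma F-\Lambda\|\le C\nu\lambda_k$, which completes (a). □

## B Proof for the "Invert" Stage

*Proof of Lemma 4.6.* Fix $i$ and write $J=J_i$. Lemma 4.5 gives $|\widehat g_i-g_i|\le C\varepsilon^2g_i$ and $g'Q\preceq J\preceq2\bar\lambda Q$. Also $2\gamma\bar\lambda\le1$ and $b\ge\bar\lambda$, because $\omega$ is small. Summing the constraints on the $R_t$ gives $\|M_i\|\le1/g'$.

Define

$$\Xi_t=\gamma\big[\operatorname{clip}_b(Qx_tx_t^TR_{t-1})-Q\Sigma R_{t-1}\big],$$

so that $Y_t=Y_{t-1}-\gamma JR_{t-1}+\Xi_t$. The matrix $(I-\gamma J)R_{t-1}$ is feasible at step $t$, although the algorithm does not know it. Comparing $R_t$ with this matrix gives

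$$\Phi(Y_t-R_t)\le(1+1/n_0)\,\Phi(Y_{t-1}-R_{t-1}+\Xi_t).\tag{B.1}$$

Condition on the past. By (A.1), each entry of $Qx_tx_t^TR_{t-1}$ has second moment at most $K\bar\lambda^2$, and its mean is at most $\bar\lambda$ in absolute value. Each entry $\xi$ of $\Xi_t/(2\gamma b)$ therefore satisfies

$$|\xi|\le1,\qquad|\mathbb E\xi|\le K\bar\lambda^2/b^2,\qquad\mathbb E\xi^2\le K\bar\lambda^2/b^2.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\pm\xi}\le e^{2K\ell/n_0}$. Consequently $\mathbb E\cosh(x+\xi)\le e^{2K\ell/n_0}\cosh x$ for every $x$.

Iterating (B.1) gives $\mathbb E\Phi(Y_{n_0}-R_{n_0})\le d^2e^{2K\ell+1}$. The same bound holds for $\mathbb E\Phi(\sum_t\Xi_t)$. By Markov's inequality, with probability at least $1-2e^{-4\ell}$, both matrices have entries at most $C\ell\gamma b\le C_\varepsilon\omega/s$ in absolute value.

Summing the recursion for $Y_t$ gives

$$Q-JM_i=R_{n_0}+\Big(Y_{n_0}-R_{n_0}-\sum_t\Xi_t\Big).$$

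Here $\|R_{n_0}\|\le e^{-1/\varepsilon^2}\le\varepsilon^2$. A union bound over $i$ finishes the proof. □

## C Proof for the "Tighten" Stage

*Proof of Lemma 4.7.* Note that $\widetilde F=F+Q\Delta$, and that $\Delta$ has at most $2s$ nonzero rows.

**Mean:** From $\Sigma F=F\Theta$ and $\Theta=V^T\Sigma F$,

$$(I-\widetilde FV^T)\Sigma\widetilde F=Q\Sigma Q\Delta-Q\Delta\Theta-(B+Q\Delta)V^T\Sigma Q\Delta.$$

Thus column $i$ of $\mathbb Ez(X)-F$ equals

$$(Q-J_iM_i)^T\Delta_{*i}-M_i^T\Big[(g_i-\widehat g_i)\Delta_{*i}+\Delta(\Theta-\Lambda)e_i+(B+Q\Delta)V^T\Sigma Q\Delta_{*i}\Big].$$

Let $\Omega''_{*i}=(E^{(i)})^T\Delta_{*i}$. Its entries are at most $C_\varepsilon\omega\|\Delta_{*i}\|/\sqrt s$ in absolute value, which gives the bound on the rows of $\Omega''$. The remaining terms form $\Omega'$. By Lemmas 4.5 and 4.6, $\|\Omega'\|_F\le C(\varepsilon^2+\nu)\|\Delta\|_F$.

**Covariance:** Fix $j$. Put $q_i=M_ie_j$ and $p_i=(I-VF^T)q_i=q_i-VB^Tq_i$. Then $F^Tp_i=0$, so $p_i\perp\mathcal U^*$. Since $M_i=M_iQ$,

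$$\lambda_i\,p_i^T\Sigma p_i\le\lambda_i\tau\|p_i\|^2\le(1+C\varepsilon)w_j\sigma_i^2.\tag{C.1}$$

The random part of row $j$ of (3.2) is $\xi^\circ-\xi'$, where

$$\xi_i^\circ=(p_i^TX)(\widetilde F_{*i}^TX),\qquad\xi_i'=(q_i^T\Delta V^TX)(\widetilde F_{*i}^TX).$$

We may therefore take $\Gamma_j^\circ=(1+\varepsilon)\mathbb E\xi^\circ\xi^{\circ T}$ and $\Gamma_j'=(1+1/\varepsilon)\mathbb E\xi'\xi'^T$.

Lemma 4.5 gives $\|Q\Sigma Q\|\le\lambda_k$, and hence $\widetilde F^T\Sigma\widetilde F\preceq2\Lambda$. Both trace bounds now follow from (A.1), (C.1) and

$$\sum_j\|\Delta^TM_ie_j\|^2\le C\|\Delta\|_F^2/g^2.$$

For the operator norm, partition $\{1,\dots,k\}$ into groups $\mathcal G$ with equal $\widehat g_i$. Within a group the vectors $p_i$ coincide. Applying (A.1) to each group gives

$$\big(\mathbb E\langle y,\xi^\circ\rangle^2\big)^{1/2}\le C\sqrt{w_j}\sum_{\mathcal G}\sigma_{\mathcal G}\|y_{\mathcal G}\|,\qquad\sigma_{\mathcal G}=\max_{i\in\mathcal G}\sigma_i.$$

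A group with value $\widehat g$ has $\sigma_{\mathcal G}^2\le C(\tau^2/\widehat g^2+\tau/\widehat g)$. These values are distinct powers of $1+\varepsilon^2$ and are at least $g/2$. Hence $\sum_{\mathcal G}\sigma_{\mathcal G}^2\le C_\varepsilon\sigma_k^2$, and Cauchy–Schwarz gives the claim.

Now assume (M2), and let $P=[p_1,\dots,p_k]$. Then

$$\langle y,\xi^\circ\rangle=Z^TGZ+\sum_iy_i(p_i^TX)(\Delta_{*i}^TQX),\qquad G=\Sigma^{1/2}P\operatorname{diag}(y)F^T\Sigma^{1/2}.$$

We have $G=(I-\Pi)G\Pi$. From $F^T\Sigma F\preceq(1+C\nu)\Lambda$ and (C.1),

$$\|G\|_F^2\le(1+C\varepsilon)w_j\sum_iy_i^2\sigma_i^2.$$

By (A.1), $\|Q\Sigma Q\|\le\lambda_k$ and Cauchy–Schwarz, the remaining sum has $L^2$ norm at most $C\|\Delta\|_F(w_j\sum_iy_i^2\sigma_i^2)^{1/2}$. The last assertion follows from (M2) and $\|\Delta\|_F\le\varepsilon$. □

## D Proof for the "Bet" Stage

*Proof of Lemma 4.8.* The derivative of $\psi(x)-x+x^2/6$ is $x^3/[9(1+x+x^2/3)]$, and $|\psi'|\le2$. Hence

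$$\psi(x)\ge x-x^2/6,\qquad|\psi(x)|\le2|x|.\tag{D.1}$$

The choice of $\theta$ and the convexity of $\phi$ give

$$2\theta a\le1-\alpha,\qquad c_i(u)\le\frac{2\theta}\alpha,\qquad\theta r^2\ge\frac L2,\qquad\frac{L+\sum_i\phi(\theta a_i)}\theta\le\frac{r^2}{1-\alpha}.\tag{D.2}$$

**Clipping:** By (2.3) and the assumptions on $L$ and $N$, we have $\sqrt a\le\varepsilon^2r/2$ and $\|\mu\|^2/N\le\varepsilon a$. Therefore

$$N^{-1}\mathbb Ez'z'^T\preceq N^{-1}\mathbb Ezz^T\preceq A+A',\qquad A'\succeq0,\quad\operatorname{tr}A'\le2\varepsilon a.\tag{D.3}$$

Let $\mu'=\mathbb Ez'$. For every unit vector $e$,

$$|\langle e,\mu-\mu'\rangle|\le\frac{\mathbb E[|\langle e,z\rangle|\,\|z\|]}{\varepsilon Nr}\le\frac{2\sqrt a}\varepsilon\le\varepsilon r.$$

Thus $\|\mu-\mu'\|\le\varepsilon r$.

**Proof of (a):** Here $\|\mu'\|\le3\varepsilon r$, so $\langle y_t,\mu'\rangle\le\varepsilon\|y_t\|^2/\theta+3\varepsilon\theta r^2$. By (D.3), conditionally on the past,

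$$\mathbb Ee^{\psi(\langle y_t,z_t'\rangle/N)}\le1+\frac1N\Big(\frac{y_t^TAy_t}3+\frac{2\varepsilon\|y_t\|^2}\theta+3\varepsilon\theta r^2\Big).$$

It follows that $\mathbb Ee^W\le e^{3\varepsilon\theta r^2}$. Markov's inequality and (D.2) give

$$\mathbb P(W>L+5\varepsilon\theta r^2)\le e^{-L-2\varepsilon\theta r^2}\le e^{-(1+\varepsilon)L}.$$

**Proof of (b):** Let $\xi_t=N^{-1}\sum_{t'<t}(z'_{t'}-\mu')$. Its covariance is at most $u_t(A+A')$, and its summands are independent, centered and of norm at most $2\varepsilon r$. For symmetric $G$, separating the diagonal and off-diagonal terms gives

$$\operatorname{Var}(\xi_t^TG\xi_t)\le\|G\|^2\big(4\varepsilon^2r^2\,\mathbb E\|\xi_t\|^2+2\|\operatorname{Cov}\xi_t\|_F^2\big)\le C\varepsilon^2r^4\|G\|^2.\tag{D.4}$$

Since $y_t=\operatorname{diag}(c_i(u_t))(u_t\mu'+\xi_t)$, we have $\mathbb E\|y_t\|^2\le C_\alpha\theta^2r^2$.

Call a random variable *negligible* if its $L^1$ norm is at most $C_\alpha\varepsilon\theta r^2$. Let $W_0$ be the sum of the terms $\psi(\langle y_t,z'_t\rangle/N)$ minus their conditional means. By (D.1) and (D.3),

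$$W\ge W_0+\frac1N\sum_t\Big[\langle y_t,\mu'\rangle-\frac12y_t^TAy_t\Big]-\frac{3\varepsilon}{\theta N}\sum_t\|y_t\|^2.$$

The last term is negligible. So is $W_0$, because

$$\mathbb EW_0^2\le8a\max_t\mathbb E\|y_t\|^2\le C_\alpha\theta r^2\le C_\alpha(\theta r^2)^2/L.$$

Each bracket is a quadratic polynomial in $\xi_t$. Its linear coefficient has norm at most $C_\alpha\theta r$, and its quadratic coefficient has norm at most $C_\alpha\theta$. By (D.4) and $\sqrt a\le\varepsilon r$, it differs negligibly from its mean. Up to a negligible term from $A'$, that mean is at least $f(u_t)$, where

$$f(u)=\sum_i\mu_i'^2\Big(uc_i(u)-\frac12a_iu^2c_i(u)^2\Big)-\frac12\sum_ia_i^2\,u\,c_i(u)^2.$$

We have $dc_i/du=-a_ic_i^2$ and $c_i(1)=2\theta$. In particular $|f'|\le C_\alpha\theta r^2$, so the average of the $f(u_t)$ differs negligibly from $\int_0^1f$. The same identities give

$$\int_0^1\Big(uc_i-\frac12a_iu^2c_i^2\Big)du=\Big[\frac12u^2c_i\Big]_0^1=\theta,$$

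$$\frac12\int_0^1a_i^2uc_i^2\,du=\frac{a_i}2\Big(\int_0^1c_i\,du-2\theta\Big)=\phi(\theta a_i).$$

Replacing $\mu'$ by $\mu$ is also negligible. We conclude that

$$W\ge\theta\|\mu\|^2-\sum_i\phi(\theta a_i)-\theta\Upsilon,\qquad\Upsilon\ge0,\quad\mathbb E\Upsilon\le C_\alpha\varepsilon r^2.$$

If $W\le L+5\varepsilon\theta r^2$, the loss is $\|\mu\|^2$. By (D.2), it is then at most $r^2/(1-\alpha)+5\varepsilon r^2+\Upsilon$.

Otherwise the loss is at most $(\|\xi_{N+1}\|+\varepsilon r)^2$, since the ball in step 4 contains $\mu$. We have $\mathbb E\|\xi_{N+1}\|^2\le(1+2\varepsilon)r^2$. By (D.4), this loss is at most $r^2+\Upsilon'$, where $\Upsilon'\ge0$ and $\mathbb E\Upsilon'\le C\varepsilon r^2$.

The expected loss is therefore at most $r^2/(1-\alpha)+C_\alpha\varepsilon r^2\le(1+3\alpha)r^2$. □

## E Proof of the Lower Bound

*Proof of Theorem 4.3.* We reduce to a Gaussian sequence model and use two priors. The second adapts the independent-blocks prior for sparse normal means (Johnstone, 2019, Chapter 8).

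Fix a small $\eta>0$ and write $L=L^*$. In this appendix,

$$a_i=(1-\eta)\kappa\sigma_i^2/n,\qquad A=\operatorname{diag}(a_i),\qquad a=\|A\|,\qquad r^2=\max\{\operatorname{tr}A,\Psi(A;L)\}.$$

By (2.3) and the hypotheses, $sr^2\to0$ and $r^2/a\ge2L\to\infty$.

**Reduction:** For $B\in\mathbb R^{(d-k)\times k}$ with at most $m$ nonzero rows, let

$$F_B=\begin{bmatrix}I\\B\end{bmatrix},\qquad\Sigma_B=\tau I+F_B(\Lambda-\tau I)F_B^T.$$

Let $Z$ be $N(0,\kappa I)$ with probability $1/\kappa$, and zero otherwise. The resulting distribution belongs to $\mathcal P$ whenever $\|B\|\le1$.

If $\|B\|_F$ and $D(\mathcal U^*,\widehat{\mathcal U})$ are $o(1)$, then $\widehat{\mathcal U}$ is spanned by some $F_{\widehat B}$ with $\|\widehat B\|_F=o(1)$, and

$$D^2=2\big\|(I+\widehat B\widehat B^T)^{-1/2}(B-\widehat B)(I+B^TB)^{-1/2}\big\|_F^2=(2-o(1))\|\widehat B-B\|_F^2.$$

Both priors below have $\mathbb E\|B\|_F^2\to0$. Since $\eta$ is arbitrary, it suffices to show that the event

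$$\mathcal A=\{\|\widehat B-B\|_F^2\le(1-4\eta)mr^2\}$$

has probability $o(1)$, uniformly over estimators $\widehat B$.

Discard the zero observations and divide the remaining $n'$ by $\sqrt\kappa$. Split each as $(x',x'')$ with $x'\in\mathbb R^k$. With $G=\operatorname{diag}(g_i/\lambda_i)$,

$$x'\sim N(0,\Lambda),\qquad x''\mid x'\sim N\big(BGx',\ \tau(I+BGB^T)\big).$$

The law of $n'$ and of the $x'$ does not depend on $B$. With probability tending to one, $n'\le2n/\kappa$ and $\sum x'x'^T\preceq n\Lambda/[(1-\eta)\kappa]$. Condition on such values.

Let $\mathbb P$ be the joint law of $B$ and the $x''$. Let $\mathbb P'$ be the same law with conditional covariance $\tau I$. Then

$$\operatorname{KL}(\mathbb P\|\mathbb P')\le\frac{n'}4\mathbb E\|BGB^T\|_F^2,\qquad n'(a_iG_{ii})^2\le2a_i.\tag{E.1}$$

By the data processing inequality,

$$\mathbb P(\mathcal A)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal A))}.\tag{E.2}$$

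Under $\mathbb P'$, the least squares estimate of $B$ is sufficient. Given $B$, its rows are independent Gaussians with means $B_{j*}$ and a known covariance at least $A$. It can be simulated from independent $Y_j\sim N(B_{j*},A)$, so we may bound $\mathbb P'(\mathcal A)$ in that model.

**The case $r^2=\operatorname{tr}A$:** Let the first $m$ rows of $B$ be independent $N(0,A/\eta)$. Each has posterior covariance $A/(1+\eta)$. Anderson's inequality and the Chernoff bound for the lower tail give

$$\mathbb P'(\mathcal A)\le\Pr\Big(\sum_{j\le m}\sum_ia_i\xi_{ji}^2\le(1-\eta)mr^2\Big)\le\exp\Big(-\frac{\eta^2mr^2}{4a}\Big),$$

where the $\xi_{ji}$ are independent standard normals. With $t_i=a_iG_{ii}/\eta$,

$$\mathbb E\|BGB^T\|_F^2=(m^2+m)\sum_it_i^2+m\Big(\sum_it_i\Big)^2\le2ms\sum_it_i^2.$$

By (E.1), the divergence is at most $msr^2/\eta^2=o(mr^2/a)$. Thus (E.2) tends to zero.

**The case $r^2>\operatorname{tr}A$:** Now (2.3) gives $r^2\le8aL$. Let $\theta$ attain $\Psi'=\Psi(A;(1-\eta)L)$. Then $(1-\eta)r^2\le\Psi'\le r^2$ and $\theta r^2\le4L$. Put $t_i=2\theta a_i/(1-2\theta a_i)$. The first-order condition for $\theta$ is $\Psi'=\sum_ia_it_i$.

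Let $\pi$ be the law of $\beta\sim N(0,\operatorname{diag}(a_it_i))$ conditioned on $|\|\beta\|^2/\Psi'-1|\le\eta'$, where $\eta'=\eta/20$. This event has probability at least some $p_\eta>0$. To see this, write $\|\beta\|^2/\Psi'$ as a convex combination of independent $\chi_1^2$ variables. By Chebyshev's inequality, the sum of the terms with weight at most $\eta'^2/16$ is within $\eta'/2$ of its mean with probability at least $1/2$. There are at most $16/\eta'^2$ other variables, and each is within $\eta'/2$ of one with a fixed positive probability.

Take $m$ disjoint blocks of $\lfloor e^L\rfloor$ rows. Independently in each block, place one draw from $\pi$ at a uniform location. The likelihood ratio of $\pi*N(0,A)$ to $N(0,A)$ at $y$ is at most

$$p_\eta^{-1}e^{\theta\|y\|^2}\prod_i(1-2\theta a_i)^{1/2}=p_\eta^{-1}\exp\big\{\theta(\|y\|^2-\operatorname{tr}A-\Psi')+(1-\eta)L\big\}.$$

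Call a block *typical* if the observation at its planted row satisfies $\|y\|^2\le\operatorname{tr}A+(1+\eta/8)\Psi'$. For such $y$, the ratio is at most $p_\eta^{-1}e^{(1-\eta/2)L}$. By Gaussian concentration of $\|y\|$ given $\beta$, a block is atypical with probability at most $e^{-c_0\eta^2L}$, where $c_0>0$ is absolute.

For each block, list the $1+\lfloor16/\eta^2\rfloor$ rows of $\widehat B$ with largest norm. Suppose the loss on a block is at most $(1-\eta)\Psi'$. Then the planted row of $\widehat B$ has norm at least $\eta\sqrt{\Psi'}/4$, while the other rows have total squared norm at most $\Psi'$. The planted location is therefore listed.

On $\mathcal A$, at least $2\eta m$ blocks have loss at most $(1-\eta)\Psi'$. So there is a set of $q=\lceil\eta m\rceil$ blocks that are either all atypical, or all typical with their planted locations listed. For a fixed set, the first possibility has probability at most $e^{-c_0\eta^2Lq}$. For the second, change measure so that these blocks contain only noise, and sum over the listed locations. Its probability is at most

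$$\Big(\frac{17\eta^{-2}p_\eta^{-1}e^{(1-\eta/2)L}}{\lfloor e^L\rfloor}\Big)^q.$$

A union bound over at most $2^m$ sets gives $\mathbb P'(\mathcal A)\le e^{-c_\eta mL}$ for some $c_\eta>0$ and all large $L$.

Finally, $\sum_it_i=2\theta(\operatorname{tr}A+\Psi')\le16L$. Bounding the Frobenius norm in (E.1) by the trace gives

$$\operatorname{KL}(\mathbb P\|\mathbb P')\le\frac{3n'm^2}{4p_\eta}\Big(\sum_ia_iG_{ii}t_i\Big)^2\le C_\eta m^2aL^2=o(mL),$$

because $maL\le mr^2\to0$. Again (E.2) tends to zero. □
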